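# The Critical Epoch Length for Unsupervised Change Point Detection in Multivariate Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the segmentation of a multivariate Markov time series of length $T$ that switches among finitely many unknown regimes. We determine, with the exact constant, how long the epochs must be for the number of change points to be recoverable. The critical length is an explicit multiple of $\log T$, and the number of change points may be as large as order $T/\log T$. Above this length, a minimum description length procedure learns the regimes, counts the changes exactly, and locates each one with an exponential error tail. Below it, no estimator counts the changes consistently, even if it is given the regimes. The results cover Gaussian vector autoregressions and compact nonparametric families of positive transition densities.

## 1 INTRODUCTION

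Recordings of motion, brain activity or markets often return many times to a few types of behavior. A natural model splits such a series into *epochs*, each governed by one stationary *regime*. In the unsupervised problem, the regimes, the change points and the numbers of both must be inferred from one trajectory.

Wu et al. (2024) approach this problem by fitting models to windows and pruning them with a minimum description length (MDL) score. Their Theorem 1 takes two fitted models and an interval with one change. It locates the change, with probability $1-\beta$, to within

$$\alpha=\frac{2A^2}{C^2}\log\frac{32}{3\beta},\tag{1}$$

where $A$ is the range of the fitted log-likelihood ratio and $C$ is the smaller of its two drifts. Their Theorem 2 shows that a subsequence straddling a change eventually receives a score favoring its removal. It assumes that epochs and windows grow linearly in $T$ and that the neighboring models fit better.

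These results leave four questions. 1. How short may the epochs be? 2. Can a complete procedure be proved correct without assuming that good models are supplied? 3. What accuracy survives when there are many changes? 4. Can the independence and boundedness used to prove (1) be removed?

**Our Contribution:** We answer these questions for any fixed finite set of unknown regimes.

**(A) Shortest possible epochs:** With $T^{\gamma+o(1)}$ change points, the critical epoch length is $c(\Theta,\gamma)\log T$, with $c$ given in (4). We prove both necessity and sufficiency.

**(B) Unsupervised:** Our procedure knows only the model family and a slack $\varepsilon$. Not knowing the regimes costs nothing in the constant, even if a regime occurs in only one short epoch.

**(C) Accurate:** Every change point has an exponential error tail. For independent data, the coefficient of $\log(1/\beta)$ is at most $1/(4(1-\varepsilon))$ times that in (1), whichever fitted models are used there.

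**(D) General and scalable:** The data may be dependent, the likelihood ratios unbounded, and the family infinite-dimensional. The search takes nearly linear time.

### 1.1 Related Work

The bound (1) adapts an argument of Cummings et al. (2018). For one change between two known distributions of independent observations, Yadav et al. (2026) improve the tail to $2e^{-(\alpha+1)\mathrm{Ch}}$, where $\mathrm{Ch}$ is the Chernoff information. They show that this exponent is within a factor two of optimal. We reach their exponent, up to $1-\varepsilon$, for many changes between unknown Markov regimes.

The MDL theory of Davis et al. (2006) and Davis and Yau (2013) assumes epochs of linear length. So does the work of Khaleghi and Ryabko (2013) on recurring ergodic regimes. Banerjee et al. (2026) allow a growing number $k$ of changes in univariate regenerating chains. They require epochs longer than order $k^3$ and leave the multivariate case open.

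For independent mean changes with unrestricted levels, Wang et al. (2020) and Verzelen et al. (2023) establish the logarithmic scale, and Jang and Walther (2024) obtain critical constants for detection. Kaddouri and Ndaoud (2026) find the signal strength needed to recover every label of a two-state Gaussian hidden Markov model. We know of no published exact threshold for counting changes among several unknown Markov regimes.

Several of our tools are borrowed. Fitting windows and selecting among the fits by MDL follows Wu et al. (2024). Dynamic programming with a minimum epoch length is standard (e.g., Sinnathamby et al., 2021). Our defects resemble the error events of Forney (1972). Thresholds set by local Chernoff tests are familiar from community detection (Abbe and Sandon, 2015).

### 1.2 Background

MDL minimizes a negative log-likelihood plus a cost for describing the model. We also use its no-hypercompression inequality (Grünwald, 2007). A likelihood ratio against the true model has mean one, so it exceeds $e^z$ with probability at most $e^{-z}$.

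## 2 PROBLEM FORMULATION

Let $Y_t\in\mathbb R^d$ and $X_t=Y_{t-p:t-1}$, with $X_1$ fixed. The model family consists of positive transition densities $P_a(y\mid x)$, indexed by a compact metric space $\Phi$ with distance $|a-b|$.

A *labeling* is a map $\sigma:[T]\to\Theta$, where $\Theta\subset\Phi$ is finite. Under $\sigma$, the density of $Y_t$ given the past is $P_{\sigma_t}(\cdot\mid X_t)$. The epochs are the maximal intervals $[\tau_{j-1},\tau_j)$ on which $\sigma$ is constant, with $1=\tau_0<\dots<\tau_{k+1}=T+1$. Epoch $j$ has regime $\phi_j$, and $L$ is the shortest epoch length. The set $\Theta$ is fixed, while $\sigma$ may vary arbitrarily with $T$. Write

$$\ell=\log T,\qquad V_t=1+\|X_t\|^2+\|Y_t\|^2,\qquad \mathrm{LL}_I(s)=\sum_{t\in I}\log P_{s_t}(Y_t\mid X_t).$$

We make three assumptions. The probability bounds in (A1) and (A3) are required for each finite $\Theta$, uniformly over labelings with $L\ge L_0(\Theta)$.

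**(A1) Regularity.** We have $|\log P_a(Y_t\mid X_t)-\log P_b(Y_t\mid X_t)|\le|a-b|V_t$. For some $\eta>0$ and every $S\subset[T]$, we have $\mathbb E\exp(\eta\sum_{t\in S}V_t)\le e^{|S|}$.

**(A2) Divergence rates.** There are an open interval $O\supset[0,1]$ and a function $\psi_{ab}(\lambda)$ on $\Phi^2\times O$, jointly continuous together with its $\lambda$-derivative, with $\psi_{ab}(1/2)>0$ for $a\ne b$ and the following property. Consider $n=n_1+n_2$ observations following a history $x$. Let $Q_0$ be their density under $a$ for $n_1$ steps and then $a'$ for $n_2$ steps. Let $Q_1$ be their density under $b$, and put $h(x)=\int Q_0^{1-\lambda}Q_1^\lambda$. For fixed $a,a',b$ and $\lambda\in O$,

$$\log h(x)=-n_1\psi_{ab}(\lambda)-n_2\psi_{a'b}(\lambda)+o(n)\tag{2}$$

uniformly over $\|x\|\le n^{1/4}$. When $n_2=0$ and $0<\lambda<1$, (2) also holds for $\sup_xh(x)$.

**(A3) Fitting oracle.** There are an estimator and a known sequence $\rho_w\to0$ with the following property. On any fixed block of $w$ times inside an epoch with regime $a$, the estimate $\hat\phi\in\Phi$ satisfies $\Pr(|\hat\phi-a|>\rho_w)=O(\rho_w)$.

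**Proposition 1.** *Assumptions (A1)–(A3) hold for the following families.*

*(i) Any family of positive continuous transition densities on a compact alphabet that is compact in the metric $\sup|\log P_a-\log P_b|$. The reference measure is any probability measure of full support.*

*(ii) Any compact family of stable Gaussian VAR($p$) models with intercepts and nonsingular noise covariances.*

*Proof.* See Section 7.3. □

Family (i) includes autologistic models with bounded coefficients and Hölder balls of transition densities bounded away from zero.

## 3 THE CRITICAL EPOCH LENGTH

For $a\neq b$, (2) shows that $\psi_{ab}$ is concave, vanishes at $0$ and $1$, is positive in between, and satisfies $\psi_{ab}(\lambda)=\psi_{ba}(1-\lambda)$. The Chernoff and Kullback–Leibler rates are

$$\mathrm{Ch}(a,b)=\max_{0\le\lambda\le1}\psi_{ab}(\lambda),\qquad \mathrm{KL}(b\|a)=\psi'_{ba}(0)=-\psi_{ab}'(1).$$

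For $|\Theta|\ge2$ and $0\le\gamma\le1$, with $a,b$ ranging over $\Theta$, define

$$\Psi(\Theta)=\min_b\ \max_{0\le\lambda\le1}\ \min_{a\ne b}\psi_{ab}(\lambda),\tag{3}$$

$$c(\Theta,\gamma)=\max\left\{\max_{a\ne b}\ \inf_{0<\lambda<1}\frac{1-\lambda+\lambda\gamma}{\psi_{ab}(\lambda)},\ \ \frac{\gamma}{\Psi(\Theta)}\right\}.\tag{4}$$

The first term concerns a short epoch of $b$ inside a stretch of $a$. Such an epoch can be invented at about $T$ places and overlooked at $T^\gamma$ places. The second term concerns a short epoch of $b$ hidden at a transition between two other regimes.

The function $c$ is nondecreasing in $\gamma$ and under enlargement of $\Theta$. By concavity, $c(\Theta,0)=1/\min_{a\ne b}\mathrm{KL}(b\|a)$.

**Theorem 1.** *(Impossibility) Let $K_T\ge2$ satisfy $\log K_T/\log T\to\gamma\in[0,1]$, and let $0<c<c(\Theta,\gamma)$. Let $\mathcal S_T$ be the class of labelings into $\Theta$ with $k\le K_T$ and $L\ge c\log T$. Every estimator $\hat k$, even one that knows $\Theta$, $K_T$ and $c$, satisfies*

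$$\limsup_{T\to\infty}\ \min_{\sigma\in\mathcal S_T}\Pr{}_\sigma(\hat k=k)\le\tfrac12 .$$

*If $\gamma>0$, the limit is zero.*

*Proof.* See Section 7.1. □

Attaining this limit without supervision raises two difficulties. Rare regimes must be found without admitting spurious ones, and the cost of an epoch must adapt to the unknown $\gamma$.

## 4 CHANGE POINT SEARCH AT THE CRITICAL LENGTH

Fix $\varepsilon\in(0,1)$ and put $w=\lceil\sqrt\ell\rceil$. Choose $\rho=\rho(T)\to0$ so slowly that $\rho\ge\max\{\rho_w,1/\log\ell\}$ and $\Phi$ has a $\rho$-net of at most $\ell$ points. This choice depends only on the family.

### 4.1 Identifying the Regimes

Cut $[T]$ into blocks of length $w$, ignoring any remainder, and fit $\hat\phi_B$ on each block $B$. Given a finite library $\Gamma\subset\Phi$, call $B$ *novel* if both conditions below hold.

1. $|\hat\phi_B-\phi|>2\rho$ for every $\phi\in\Gamma$.
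2. Some interval $I\supset B$ with $|I|\le\ell/\sqrt\rho$ satisfies $\mathrm{LL}_I(\hat\phi_B)>\mathrm{LL}_I(s)+(1+\varepsilon)\ell$ for every $s:I\to\Gamma$ with at most $1/\rho$ changes.

Every block is novel for the empty library. Some novel blocks straddle changes or give poor fits. They are a vanishing fraction of all novel blocks, so a random choice avoids them.

### 4.2 Adaptive MDL Algorithm

For $g\in[0,1]$, put

$$W=\min\{T,\lceil(1+2\varepsilon)c(\Gamma,g)\ell\rceil\},\qquad f(n)=(1-g)\,\ell\,\min\{1,n/\ell^2\}.$$

Let $\mathrm{Segment}(\Gamma,g)$ minimize

$$\mathrm{CL}(s)=-\mathrm{LL}_{[T]}(s)+\sum_{\text{epochs }E\text{ of }s}f(|E|)\tag{5}$$

over labelings $s:[T]\to\Gamma$ whose epochs all have length at least $W$. If $k\approx T^g$, inserting a short epoch in the middle of a long one costs about $\log(T/k)$. Inserting it at an existing change is almost free. These two prices correspond to the two terms of (4).

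**Algorithm 1: Main algorithm**

1. Start from $\Gamma=\emptyset$. While novel blocks exist, choose one uniformly at random and add its fit to $\Gamma$.
2. If $|\Gamma|=1$, report no change point and stop.
3. Let $\tilde k$ be the number of changes of $\mathrm{Segment}(\Gamma,0)$.
4. Return $\mathrm{Segment}(\Gamma,\log(\tilde k+1)/\ell)$, with change points $\hat\tau_1<\dots<\hat\tau_{\hat k}$.

Say that $\Gamma$ *represents* a set $\Theta'$ if it consists of one point within $\rho$ of each element of $\Theta'$.

**Theorem 2.** *(Consistency and $(\alpha,\beta)$-accuracy) Let $\Theta$ be the set of regimes that occur in $\sigma$, with $|\Theta|\ge2$. Suppose that*

$$L\ \ge\ (1+5\varepsilon)\ c\!\left(\Theta,\frac{\log(k+1)}{\log T}\right)\log T .\tag{6}$$

*(a) With probability $1-o(1)$, Algorithm 1 finds a library representing $\Theta$, returns $\hat k=k$, and labels its $j$th epoch by the representative of $\phi_j$ for every $j$.*

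*(b) There is $M=M(\Theta,\varepsilon)\ge1$ such that, for every $\beta\in(0,1)$ and nonempty $S\subset[k]$, with probability at least $1-\beta-o(1)$ we also have*

$$|\hat\tau_j-\tau_j|\le\frac{\log(M|S|/\beta)}{(1-\varepsilon)\,\mathrm{Ch}(\phi_j,\phi_{j+1})}\qquad\text{for all }j\in S .$$

*The $o(1)$ terms are uniform in $\sigma$, $S$ and $\beta$. If instead $\sigma$ is constant, then $\hat k=0$ with probability $1-o(1)$.*

*Proof.* See Section 7.2. □

By monotonicity and continuity of (4), Algorithm 1 succeeds uniformly on $\mathcal S_T$ whenever $c>(1+5\varepsilon)c(\Theta,\gamma)$. Since $\varepsilon$ is arbitrary, the two theorems match.

To compare (b) with (1), take independent data. By Hoeffding's inequality, the sign of a sum of $n$ fitted log-likelihood ratios is a test with both errors at most $e^{-2nC^2/A^2}$. No test has a common error exponent above $\mathrm{Ch}$ (Chernoff, 1952). Hence $1/\mathrm{Ch}\le A^2/(2C^2)$, which proves claim (C).

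**Computational Complexity:** Criterion (5) is minimized by dynamic programming over time, regime and epoch age, with the age capped at $\max\{W,\lceil\ell^2\rceil\}$. Each novelty test is a dynamic program of polylogarithmic size. With probability $1-o(1)$, the algorithm uses $T(\log T)^{O(1)}$ arithmetic operations and density evaluations, at most $T/w$ oracle calls, and two evaluations of (4).

## 5 EXAMPLES

**Mean shift:** For independent Gaussian regimes with identity covariance and smallest distance $\Delta$ between means, $c(\Theta,\gamma)=2(1+\sqrt\gamma)^2/\Delta^2$. At $\gamma=0$ this is the scan threshold of Arias-Castro et al. (2005). The dependence on $\gamma$ is that of exact support recovery (Butucea et al., 2018).

**Coefficient change:** The regimes $Y_t=\pm\theta Y_{t-1}+\mathcal N(0,1)$, with $0<\theta<1$, have identical stationary marginals. Formula (14) gives

$$c(\Theta,0)=\frac{1-\theta^2}{2\theta^2},\qquad c(\Theta,1)=\frac{2}{\log(1+\theta^2)}.$$

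**Variance change:** Take independent centered Gaussian regimes with variances $1/r$, $1$ and $r$, where $r>1$. Put $u(\lambda)=\frac12[\log(1-\lambda+\lambda r)-\lambda\log r]$. For the middle regime, the two functions in (3) are $u(\lambda)$ and $u(1-\lambda)$. It follows that $\Psi=u(1/2)\sim\frac14\log r$ as $r\to\infty$. The smallest pairwise Chernoff information is $\max u\sim\frac12\log r$. So at $\gamma=1$, three regimes can require epochs almost twice as long as any two of them do.

**The usual code length:** The code of Wu et al. (2024) charges $\log T$ per change point. An isolated epoch of $b$ inside $a$ gains about $L\cdot\mathrm{KL}(b\|a)$ in log-likelihood. Even with the true regimes, that code keeps it only if $L\ge(2-o(1))\log T/\mathrm{KL}(b\|a)$. This is twice the length that the pair contributes to (6) when $k$ is bounded.

## 6 CONCLUSION

We found the exact epoch length at which change points among finitely many Markov regimes become countable, and attained it without supervision. The guarantees are asymptotic and concern a fixed set of regimes. They apply to Algorithm 1, and we make no such claim for greedy pruning. The constant in the epoch length is optimal, but we do not claim this for the constant in the localization bound.

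## 7 DEFERRED PROOFS

Throughout, $T$ is large and "whp" means with probability $1-o(1)$. The letter $C$ now denotes constants that do not depend on $T$ or $\sigma$.

### 7.1 Proof of Theorem 1

**Construction.** Put $n=\lceil c\ell\rceil$. Choose regimes $a,a'\ne b$, possibly with $a=a'$, and a fraction $\pi\in[0,1]$. Lay out $N$ consecutive cells. Each consists of $n$ times labeled $a$, a *window* of $n$ times, and $n$ times labeled $a'$. Label all later times $a'$.

A bit $\xi_i$ controls window $i$. If $\xi_i=1$, the window is labeled $b$. If $\xi_i=0$, its first $\lfloor\pi n\rfloor$ times are labeled $a$ and the rest $a'$. All epochs have length at least $n$, and $k$ is a strictly increasing function of $\sum_i\xi_i$.

Let $Q_0,Q_1$ be the two densities of a window given its history $x$. Put $\Lambda=\log(Q_1/Q_0)$ and $\psi=\pi\psi_{ab}+(1-\pi)\psi_{a'b}$. Call $x$ *moderate* if $\|x\|\le n^{1/4}$. By (A1), the history $x_i$ of window $i$ is moderate with probability $1-o(1)$, uniformly in $i$.

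For $\lambda\in[0,1]$, consider the tilted density proportional to $Q_0^{1-\lambda}Q_1^\lambda$. Under it, (2) gives $n^{-1}\log\mathbb Ee^{t\Lambda}\to\psi(\lambda)-\psi(\lambda+t)$ for $t$ near zero. Chernoff bounds and differentiability then give

$$\Lambda/\ell\to-c\psi'(\lambda)\quad\text{in probability, uniformly over moderate }x.\tag{7}$$

**The case $\gamma>0$.** Draw the bits independently with mean $q$, choosing the parameters as follows.

Suppose first that $c$ is below the first term of (4), for the pair $(a,b)$. Take $a'=a$, $N=\lfloor T/(3n)\rfloor$ and $q=\min\{1/2,K_T/(4N)\}$. Set $\nu=1$ and $\theta=1-\gamma$. Then $k=2\sum_i\xi_i\le K_T$ whp.

Otherwise $c\Psi<\gamma$. Take $b$ and $\lambda_b\in(0,1)$ attaining (3). Zero is a supergradient of $\min_{a\ne b}\psi_{ab}$ at $\lambda_b$. Hence there are $a,a'$ attaining this minimum at $\lambda_b$, and a fraction $\pi$, such that $\psi'(\lambda_b)=0$. Thus $\max\psi=\Psi$. Take $q=1/2$ and $N=\lfloor\min\{K_T/3,T/(3n)\}\rfloor$, so that $k\le K_T$. Set $\nu=\gamma$ and $\theta=0$.

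In both situations $N=T^{\nu+o(1)}$, $q=T^{-\theta+o(1)}$, and

$$\zeta:=\max_{0\le\lambda\le1}\{c\psi(\lambda)+\lambda\theta\}<\nu .$$

Let $\lambda>0$ attain this maximum, and put $U=\Lambda+\log(q/(1-q))$. The Bayes error for one bit is

$$e(x)=\int\min\{(1-q)Q_0,qQ_1\}=(1-q)^{1-\lambda}q^\lambda\int Q_0^{1-\lambda}Q_1^\lambda\min\{e^{-\lambda U},e^{(1-\lambda)U}\}.$$

By (7), $U/\ell\to-(c\psi'(\lambda)+\theta)$ under the tilted law. This limit is zero if $\lambda<1$ and nonpositive if $\lambda=1$. So the last minimum is $T^{-o(1)}$ with tilted probability tending to one. Therefore $e(x)\ge T^{-\zeta-o(1)}$ for moderate $x$. At least half of the histories are moderate whp, so $\sum_ie(x_i)\to\infty$ in probability.

The likelihood factorizes over windows, so the bits are independent given the data. Let $v_i$ be the smaller of the two posterior probabilities for $\xi_i$. It is determined by window $i$ and its history. Its conditional mean given the earlier data is $e(x_i)$. Since $e^{-v}\le1-v/2$ on $[0,1]$, successive conditioning yields

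$$\mathbb E\exp\Big(\tfrac12\sum_ie(x_i)-\sum_iv_i\Big)\le1 .$$

Hence $\sum_iv_i\to\infty$ in probability.

The posterior variance of $\sum_i\xi_i$ is at least $\frac12\sum_iv_i$. By the Berry–Esseen theorem, a sum of independent bits with variance $v$ has largest atom $O(v^{-1/2})$. So every estimator of $k$ has average success probability $o(1)$. The prior gives $\mathcal S_T$ probability $1-o(1)$, which proves the claim.

**The case $\gamma=0$.** Choose $a=a'$, $b$ and $\delta>0$ with $c\,\mathrm{KL}(b\|a)<1-\delta$, and put $N=\lfloor T/(3n)\rfloor$. Compare the constant labeling $a$ with the mixture in which one uniformly chosen bit equals one. The likelihood ratio is $N^{-1}\sum_iR_i$, where $R_i$ is $e^\Lambda$ evaluated on window $i$.

Put $R_i'=R_i\mathbf 1\{R_i\le T^{1-\delta}\}$. Under the constant labeling, let $\mu_i\le1$ be the conditional mean of $R_i'$ given the earlier data. By (7) with $\lambda=1$, $\mathbb E(1-\mu_i)=o(1)$ uniformly in $i$. The martingale differences $R_i'-\mu_i$ have variance at most $T^{1-\delta}=o(N)$. Thus $N^{-1}\sum_iR_i'\to1$ in $L^1$.

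The untruncated average is at least as large and has mean one, so it also tends to one in $L^1$. The total variation distance between the two laws therefore vanishes. One has $k=0$ and the other has $k=2$, which proves the claim. □

### 7.2 Proof of Theorem 2

#### 7.2.1 Technical Lemmas

A *pattern* is an interval $J$ together with a deterministic labeling $s:J\to\Theta$. Its set of *disagreements* is $D=\{t\in J:s_t\ne\sigma_t\}$, and $m=|D|$. Let $r$ be the number of maximal subintervals on which $(\sigma,s)$ is constant. Define

$$Z=\sum_{t\in D}\left[\log\frac{P_{s_t}(Y_t\mid X_t)}{P_{\sigma_t}(Y_t\mid X_t)}+2\rho V_t\right].$$

By (A1), $Z$ is an upper bound on the log-likelihood advantage of $s$ over $\sigma$ on $J$, simultaneously for all libraries representing $\Theta$. This lets us use the same data for learning and for segmentation.

**Lemma 1.** *For $\lambda\in(0,1)$ and $\delta>0$ there is $C=C(\Theta,\lambda,\delta)$ such that, for large $T$, every pattern satisfies*

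$$\mathbb Ee^{\lambda Z}\le C^r\exp\Big(\delta m-\sum_{t\in D}\psi_{\sigma_ts_t}(\lambda)\Big).$$

*Proof.* Choose $u>1$ with $u\lambda<1$ and $\psi_{ab}(u\lambda)/u\ge\psi_{ab}(\lambda)-\delta/3$ for all $a\ne b$ in $\Theta$. Let $\Lambda$ be the log-likelihood part of $Z$. By the supremum bound in (A2), a piece of length $n$ with labels $(a,b)$ contributes a conditional moment of order $u\lambda$ at most $Ce^{-n(\psi_{ab}(u\lambda)-\delta/3)}$, whatever its history. Conditioning piece by piece gives

$$(\mathbb Ee^{u\lambda\Lambda})^{1/u}\le C^r\exp\Big(\tfrac23\delta m-\sum_{t\in D}\psi_{\sigma_ts_t}(\lambda)\Big).$$

Let $u'$ be conjugate to $u$. Once $2u'\lambda\rho\le\eta$, (A1) and Jensen's inequality bound the $L^{u'}$ norm of $e^{\lambda(Z-\Lambda)}$ by $e^{2\lambda\rho m/\eta}$. This is at most $e^{\delta m/3}$ for large $T$. Hölder's inequality finishes the proof. □

**Lemma 2.** *Under (6), or if $\sigma$ is constant, the library of Algorithm 1 represents $\Theta$ whp.*

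*Proof.* Fix a $\rho$-net of $\Phi$ with at most $\ell$ points. Apply (A1), the no-hypercompression inequality and a union bound. Whp, every interval with $|I|\le\ell/\sqrt\rho$ and every net point $\phi$ satisfy

$$\sum_{t\in I}V_t\le C\ell/\sqrt\rho,\qquad \mathrm{LL}_I(\phi)\le\mathrm{LL}_I(\sigma)+(1+\varepsilon/2)\ell .\tag{8}$$

Work on this event. Moving parameters by at most $\rho$ then changes any such $\mathrm{LL}_I$ by $o(\ell)$.

Suppose that the current library represents $\Theta'\subset\Theta$, and let $U=\{t:\sigma_t\notin\Theta'\}$. If an interval $I$ as above misses $U$, then $\sigma$, written with representatives, is a competitor in condition 2, because it has $O(1/\sqrt\rho)$ changes on $I$. By (8), condition 2 fails for this $I$. Hence every novel block lies within $\ell/\sqrt\rho$ of $U$. In particular, the loop stops if $\Theta'=\Theta$.

Otherwise put $N=|U|/w$. Call a block *good* if it lies inside one epoch and its fit is within $\rho$ of that epoch's regime. The set $U$ is a union of epochs, each of length at least $\ell/C$. So $O(N/\sqrt\rho)$ blocks lie within $\ell/\sqrt\rho$ of $U$. Of these, $O(|U|/(\ell\sqrt\rho))=o(N)$ straddle a change. By (A3), the expected number of the others that are not good is $O(N\sqrt\rho)$. Thus whp only $o(N)$ blocks near $U$ are not good.

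We next show that whp at least $N/2$ blocks are novel. This is immediate if $\Theta'=\emptyset$, so assume otherwise. There are $(1-o(1))N$ blocks inside epochs of $U$. For each such block $B$, with regime $b$, fix an interval $I_B\supset B$ in its epoch of length $\lceil(1+3\varepsilon)c_0\ell\rceil$, where $c_0=c(\Theta,0)$. Since $c_0\psi_{ba}'(0)\ge1$, there are $\lambda\in(0,1)$ and $\delta>0$ with

$$(1+3\varepsilon)c_0(\psi_{ba}(\lambda)-\delta)\ge(1+2\varepsilon)\lambda+\delta\qquad\text{for all }a\ne b.$$

There are $T^{o(1)}$ labelings $s:I_B\to\Theta'$ with at most $1/\rho\le\log\ell$ changes. By Lemma 1, with probability at least $1-T^{-\delta+o(1)}$, all of them satisfy

$$\mathrm{LL}_{I_B}(b)>\mathrm{LL}_{I_B}(s)+(1+2\varepsilon)\ell .$$

A good block with this property is novel. By Markov's inequality, whp there are at least $N/2$ such blocks.

The events used above depend on $\Theta'$ but not on its representatives. They therefore hold whp for all the finitely many $\Theta'$ at once. On these events, each random choice is good with probability $1-o(1)$, and by condition 1 its regime is new. The loop ends after $|\Theta|$ rounds. □

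**Continuity of the tuning.** The function $c$ is jointly continuous in $\gamma$ and the distinct points of $\Theta$. This is clear for $\gamma/\Psi$. For the other term, consider

$$R_{ab}(\gamma)=\sup_{0<\lambda<1}\frac{\psi_{ab}(\lambda)}{1-\lambda+\lambda\gamma}.$$

For $\gamma>0$, this is the maximum over $[0,1]$ of a jointly continuous function. At $\gamma=0$, it is lower semicontinuous as a supremum of continuous functions. It is also upper semicontinuous there, because $R_{ab}(\gamma)\le R_{ab}(0)=\mathrm{KL}(b\|a)$ and the last quantity is continuous.

**Setting for Lemmas 3 and 4.** Fix $g\in[0,1]$, put $c=c(\Theta,g)$, and assume $L\ge(1+4\varepsilon)c\ell$. Let $s=\mathrm{Segment}(\Gamma,\hat g)$, where $\Gamma$ represents $\Theta$ whp and $\hat g\to g$ in probability. Both may depend on the data.

By continuity, there is an event $G_0$ of probability $1-o(1)$ on which $\Gamma$ represents $\Theta$, $|\hat g-g|$ is at most a deterministic $o(1)$, and

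$$(1+\varepsilon)c\ell\le W\le(1+3\varepsilon)c\ell .$$

Work on $G_0$ and regard $s$ as a labeling into $\Theta$. We use the following terms.

- An *anchor* is an interval of length $W$ on which $s$ and $\sigma$ are equal and constant.
- A *defect* is a maximal interval of times that belong to no anchor. Every disagreement lies in a defect.
- An epoch of $s$ or $\sigma$ is *wrong* if all its times are disagreements. A defect is *faulty* if it contains a wrong epoch.
- Write $J^+$ for $J$ extended by one time on each side within $[T]$. A defect $J$ is *flat* if $\sigma$ is constant on $J^+$.
- Link two consecutive defects if both are flat, fewer than $\ell^2$ times separate them, and $\sigma$ is constant between them. A *chain* is the interval spanned by a maximal linked sequence of one or more flat defects.

**Lemma 3.** *The following statements hold on $G_0$.*

*(a) Every defect has $|J|\le C(\ell+m)$. Every flat defect contains a wrong epoch of $s$. Every defect or chain satisfies*

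$$r\le C(1+m/\ell),\qquad |J|\le C\ell^2(1+m/\ell).\tag{9}$$

*(b) Every defect has $Z\ge-(1-\hat g)\ell-|J|/\ell$. If $s$ is not constant on $J^+$, then $Z\ge-|J|/\ell$.*

*(c) Every chain has $Z\ge0$. If $s$ is constant on $\lceil\ell^2\rceil$ times immediately before it, and on as many immediately after it, then $Z\ge(1-\hat g)\ell$.*

*(d) If no defect is faulty, then $s$ and $\sigma$ have the same sequence of regimes, and their $j$th epochs intersect for every $j$.*

*Proof.* (a) Put $L_1=\lceil(1+4\varepsilon)c\ell\rceil\le L$. Any $2L_1$ consecutive times of a defect contain an interval of length $L_1$ on which $\sigma$ is constant. On that interval, each run of agreement is shorter than $W$. If there is at most one run, there are at least $L_1-W\ge\varepsilon c\ell$ disagreements. If there are several, a whole epoch of $s$ separates two consecutive runs, giving at least $W$ disagreements. Hence $|J|\le C(\ell+m)$. Since all epochs have length at least $W$, (9) follows for defects.

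A defect is flanked by an anchor on each side, except at the ends of $[T]$. A flat defect has at least one flank, since $\sigma$ is not constant. Its time next to that flank is a disagreement, for otherwise the anchor could be shifted onto it. The epoch of $s$ containing that time cannot reach a flank, so it is wrong. Each flat defect thus has at least $W$ disagreements. A chain therefore contains at most $m/W$ defects, and (9) follows by summing over them.

(b), (c) Let $s'$ equal $\sigma$ on $J$ and $s$ elsewhere. Each epoch of $s'$ contains a flanking anchor, or is an epoch of $\sigma$, or is an epoch of $s$. So $s'$ is feasible in (5). By optimality of $s$, the variable $Z$ is at least the penalty of $s$ minus the penalty of $s'$.

Let $x$ and $y$ be the lengths of the constant runs of $s$ ending just before $J$ and starting just after $J$, taken as zero at the ends of $[T]$. The function $f$ is nondecreasing, subadditive and $1/\ell$-Lipschitz, with $f(0)=0$. For either labeling, the epochs meeting $J^+$ cost

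$$f(x+y)\ \text{ if it is constant on }J^+,\qquad f(x)+f(y)\ \text{ otherwise},$$

plus a term in $[0,|J|/\ell]$. All other epochs are common to $s$ and $s'$. Since $0\le f(x)+f(y)-f(x+y)\le(1-\hat g)\ell$, part (b) follows.

For a chain, $s$ subdivides a single epoch of $s'$, so subadditivity gives $Z\ge0$. If $x,y\ge\ell^2$, then $s$ pays the maximal charge $(1-\hat g)\ell$ at least twice where $s'$ pays it once. This proves (c).

(d) Match an epoch of $s$ with an epoch of $\sigma$ if they intersect and have the same label. No epoch is wrong, so each has a match. Suppose an epoch $E$ had two matches. The epoch immediately after the earlier match would lie inside $E$ and carry another label, so it would be wrong. The matching is therefore a bijection. It preserves order because matched epochs intersect. □

**Lemma 4.** *There are $\delta>0$, $M=M(\Theta,\varepsilon)$ and events $G\subset G_0$ of probability $1-o(1)$ with the following properties.*

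*(a) On $G$, every defect has length $O(\ell)$ and is within distance $\ell^3$ of some $\tau_j$, $0\le j\le k+1$.*

*(b) For $0\le j\le k+1$,*

$$\Pr(G,\ \text{a faulty defect is within distance }\ell^3\text{ of }\tau_j)\le T^{-g-\delta}.$$

*(c) For $1\le j\le k$ and $\alpha>0$,*

$$\Pr(G,\ \text{no defect is faulty},\ |\hat\tau_j-\tau_j|\ge\alpha)\le Me^{-(1-\varepsilon)\alpha\,\mathrm{Ch}(\phi_j,\phi_{j+1})}.$$

*Proof.* **Step 1: defects and chains are short.** Fix the left endpoint and $m$. A pattern satisfying (9) is specified by at most $R=\lceil C(1+m/\ell)\rceil$ right endpoints among $\ell^2R$ positions, and their labels. The number of such patterns is therefore at most

$$(e\ell^2|\Theta|)^R\le\ell^{C(1+m/\ell)}.$$

By Lemma 3, each defect or chain has $Z\ge-\ell-C(1+m/\ell)$. Apply Lemma 1 with $\lambda=1/2$. For some $\kappa_0>0$, the probability that one of them has $m>C_1\ell$ is at most

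$$T\sum_{m>C_1\ell}\ell^{C(1+m/\ell)}e^{\ell/2-\kappa_0m}.$$

This is $o(1)$ for a large constant $C_1$. Remove this event from $G_0$.

Now defects have length $O(\ell)$, chains have length $O(\ell^2)$, and $r=O(1)$. Only $\ell^{O(1)}$ patterns remain for each left endpoint. The slack in Lemma 1 is arbitrary, so for fixed $z$ and $\lambda\in(0,1)$ these patterns uniformly satisfy

$$\Pr(Z\ge z\ell-o(\ell))\le T^{-\lambda z+o(1)}\exp\Big(-\sum_{t\in D}\psi_{\sigma_ts_t}(\lambda)\Big).\tag{10}$$

By (3) and (4), there are $\delta>0$ and $\lambda_{ab},\lambda_b\in(0,1)$ such that, for all $a\ne b$,

$$(1+\varepsilon)c\,\psi_{ab}(\lambda_{ab})\ge1-\lambda_{ab}(1-g)+2\delta,\tag{11}$$

$$(1+\varepsilon)c\,\psi_{ab}(\lambda_b)\ge g+2\delta.\tag{12}$$

**Step 2: no defect is remote.** A defect farther than $\ell^3$ from every $\tau_j$ is flat. Its chain stays farther than $\ell^3/2$ from every $\tau_j$. A neighboring defect separated from this chain by fewer than $\ell^2$ times would be flat and linked to it, contradicting maximality. So Lemma 3(c) gives $Z\ge(1-g)\ell-o(\ell)$.

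On the chain, $\sigma$ equals some $a$, and $s$ has a whole epoch with a label $b\ne a$. By (10) and (11) with $\lambda=\lambda_{ab}$, each such pattern occurs with probability at most $T^{-1-2\delta+o(1)}$. There are $T^{1+o(1)}$ patterns in total. Removing this event too defines $G$ and proves (a).

**Step 3: faulty defects are rare.** There are $T^{o(1)}$ relevant patterns near $\tau_j$. A faulty defect contains a wrong epoch, with some label $b$ and length at least $(1+\varepsilon)c\ell$.

Suppose first that $s$ is not constant on $J^+$, so that $Z\ge-O(1)$. Use $\lambda=\lambda_b$ if the wrong epoch belongs to $s$, and $\lambda=1-\lambda_b$ if it belongs to $\sigma$. Each of its times contributes $\psi_{ab}(\lambda_b)$, for some $a\ne b$, to the sum in (10). By (12), the pattern has probability at most $T^{-g-2\delta+o(1)}$.

Suppose instead that $s$ equals $a$ throughout $J^+$. Since $J\ne[T]$, the wrong epoch belongs to $\sigma$. Here $Z\ge-(1-g)\ell-o(\ell)$. Use (10) and (11) with $\lambda=1-\lambda_{ab}$. Up to $o(1)$, the resulting exponent of $T$ is at most

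$$(1-\lambda_{ab})(1-g)-[1-\lambda_{ab}(1-g)+2\delta]=-g-2\delta .$$

A union bound proves (b).

**Step 4: localization.** Suppose that no defect is faulty and $|\hat\tau_j-\tau_j|\ge\alpha$. By Lemma 3(d), the times between $\tau_j$ and $\hat\tau_j$ form an interval $I$ of disagreements, bordered by agreements. On $I$, one labeling equals $\phi_j$ and the other equals $\phi_{j+1}$. Let $J$ be the defect containing $I$. Then $m\ge\alpha$, and $s$ is not constant on $J^+$.

If $m<\sqrt\ell$, then $J=I$. Indeed, an agreement in $J$ would lie in the overlap of two matched epochs, and that overlap would be shorter than $W$. The true epoch would then meet no anchor, lie in $J$, and contribute at least $L-W>\sqrt\ell$ disagreements. So for each such $m$ there are two patterns, with $r=1$ and $Z\ge-m/\ell$.

If $m\ge\sqrt\ell$, there are $\ell^{O(1)}=e^{o(m)}$ patterns, each with $r=O(1)$ and $Z\ge-O(1)$.

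Fix a maximizer of each $\psi_{ab}$ with $a\neq b$. Let $\kappa>0$ be the least value that any of these functions takes at any of these maximizers. Apply Lemma 1 with the maximizer for the pair of labels on $I$, and with slack $\varepsilon\kappa/2$. In both ranges, the total probability for a given $m$ is at most

$$M_0\exp\{-\alpha\,\mathrm{Ch}(\phi_j,\phi_{j+1})-\kappa(m-\alpha)+\varepsilon\kappa m\}.\tag{13}$$

Here $M_0$ depends only on $\Theta$ and $\varepsilon$, since all other factors are absorbed by $e^{\varepsilon\kappa m/2}$ for large $T$. Summing (13) over $m\ge\alpha$ and using $\kappa\le\mathrm{Ch}(\phi_j,\phi_{j+1})$ proves (c). □

#### 7.2.2 Theorem 2

Lemma 2 settles the library and the constant case. For the remaining uniform statements, it suffices to treat an arbitrary sequence of labelings, sets $S$ and levels $\beta$. Passing to a subsequence, assume $\log(k+1)/\ell\to\gamma$. By (6), continuity and monotonicity, $L\ge(1+4\varepsilon)c(\Theta,g)\ell$ holds eventually for both $g=0$ and $g=\gamma$.

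Apply Lemma 4 with $g=0$ to the first call of Segment. Each estimated change is either a true change or adjacent to a disagreement. By Lemma 4(a), it lies within $2\ell^3$ of some $\tau_j$. Hence $\tilde k+1\le C\ell^3(k+1)$ whp.

Conversely, suppose that this labeling is constant within distance $\ell^3$ of a true change $\tau_j$. It then disagrees with one of the two adjacent epochs throughout that epoch's part of the neighborhood. Defects have length $O(\ell)$, so the whole epoch is wrong. By Lemma 4(b) and Markov's inequality, whp this happens for at most $k/2$ indices $j$. Thus $\tilde k\ge k/(C\ell^3)$ whp.

Consequently $\log(\tilde k+1)/\ell\to\gamma$ in probability, and Lemma 4 applies to the second call with $g=\gamma$. The probability of any faulty defect is at most

$$o(1)+(k+2)T^{-\gamma-\delta}=o(1).$$

Lemma 3(d) now gives part (a). Part (b) follows from Lemma 4(c) by allotting probability $\beta/|S|$ to each $j\in S$. □

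### 7.3 Proof of Proposition 1

**Family (i).** Assumption (A1) is immediate. On continuous functions of the history, define

$$Ku(x)=\int P_a(y\mid x)^{1-\lambda}P_b(y\mid x)^\lambda\,u(x')\,dy,$$

where $x'$ is $x$ updated by $y$. The operator $K^p$ has a positive continuous kernel. By the Krein–Rutman theorem, its spectral radius is an isolated simple eigenvalue with a strictly positive eigenfunction. Since $K$ commutes with $K^p$, this is also an eigenfunction of $K$, with a positive eigenvalue that we write as $e^{-\psi_{ab}(\lambda)}$.

Comparing the constant function with this eigenfunction gives $K^n1\asymp e^{-n\psi_{ab}(\lambda)}$ uniformly in $x$. This proves (2), including its supremum form.

The operator is analytic in $\lambda$ and norm-continuous in $(a,b)$. An isolated simple eigenvalue inherits both properties (Kato, 1966), and Cauchy's formula gives joint continuity of its $\lambda$-derivative. For $a\ne b$ and $\lambda=1/2$, we have $K1\le1$, with strict inequality on an open set. Hence $\sup K^{p+1}1<1$ and $\psi_{ab}(1/2)>0$.

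For (A3), use maximum likelihood. Given $\delta>0$, compactness gives $\kappa>0$ such that, at $\lambda=1/2$, $\sup K^w1\le Ce^{-\kappa w}$ whenever $|a-b|\ge\delta/2$. Take a finite net of mesh $\min\{\kappa,\delta/2\}$. An estimation error above $\delta$ forces some net point $b$ with $|a-b|\ge\delta/2$ to have log-likelihood ratio at least $-\kappa w$. This has probability $O(e^{-\kappa w/2})$, uniformly in $a$ and the history. Letting $\delta$ decrease slowly gives $\rho_w$.

**Family (ii).** Write the model as $Y_t=\mu_a+\sum_{j=1}^pA_{a,j}Y_{t-j}+\mathcal N(0,\Sigma_a)$. The Lipschitz bound in (A1) holds for a suitable multiple of the Euclidean metric.

Powers of the companion matrices decay geometrically, uniformly over $\Phi$. Their products along a labeling do too, if $L$ exceeds a constant or there is at most one switch. The series is then Gaussian, with bounded coordinate means and a covariance matrix of bounded operator norm. This gives the moment bound in (A1).

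Inside an epoch, the first and second sample moments of $(X_t,Y_t)$ are within $O(w^{-1/2})$ in $L^2$ of their stationary values. Least squares is locally a smooth function of these moments. Projecting it onto $\Phi$ and applying Chebyshev's inequality gives (A3) with $\rho_w=w^{-1/4}$.

For (A2), put

$$G_a(\omega)=\Sigma_a^{-1/2}\Big(I-\sum_jA_{a,j}e^{\mathrm ij\omega}\Big),\qquad H_{ab}=(1-\lambda)G_a^*G_a+\lambda G_b^*G_b,$$

$$q_{ab}=\min_z\Big\{(1-\lambda)\|G_a(0)z-\Sigma_a^{-1/2}\mu_a\|^2+\lambda\|G_b(0)z-\Sigma_b^{-1/2}\mu_b\|^2\Big\}.$$

We claim that the rate is given by

$$2\psi_{ab}(\lambda)=\frac1{2\pi}\int_0^{2\pi}\log\det H_{ab}(\omega)\,d\omega+(1-\lambda)\log\det\Sigma_a+\lambda\log\det\Sigma_b+q_{ab}.\tag{14}$$

This function is smooth for $\lambda$ near $[0,1]$. Stability gives $\frac1{2\pi}\int\log\det G_a^*G_a=-\log\det\Sigma_a$. By strict concavity of $\log\det$, (14) is positive at $\lambda=1/2$ unless the spectral densities and stationary means coincide, that is, unless $a=b$.

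To prove (2), write the exponential factor of $Q_0^{1-\lambda}Q_1^\lambda$ as $e^{-F_x(y)/2}$. Let $H$ be the matrix of the quadratic part of $F_x$ in $y$. Gaussian integration shows that $-2\log h(x)$ equals $\log\det H+\min_yF_x(y)$ plus the noise determinant terms of (14), summed over time.

The whitening matrices of $Q_0$ and $Q_1$ and their inverses are uniformly bounded. So for a small enough $O\supset[0,1]$, the spectrum of $H$ stays in a compact subset of $(0,\infty)$. Moreover, $H$ differs by a matrix of bounded rank from the direct sum of two block Toeplitz matrices with symbols $H_{ab}$ and $H_{a'b}$. By interlacing, the log-determinants differ by $O(1)$.

The block Szegő theorem states that, for a continuous positive definite symbol, the log-determinant per block converges to the average log-determinant of the symbol (Gutiérrez-Gutiérrez and Crespo, 2012). This gives the integral terms.

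Next let $y^\circ$ equal, on the two pieces, the minimizers defining $q_{ab}$ and $q_{a'b}$. The gradient of $F_x$ at $y^\circ$ vanishes except in $O(1)$ coordinates near the ends and the switch, where it is $O(1+\|x\|)$. Hence

$$\min_yF_x(y)=n_1q_{ab}+n_2q_{a'b}+O(1+\|x\|^2).\tag{15}$$

This proves (2) for $\|x\|\le n^{1/4}$.

Finally, let $n_2=0$ and $0<\lambda<1$. Then $\chi_n(x)=\min_yF_x(y)$ is a nonnegative quadratic polynomial in $x$, nondecreasing in $n$. Its Hessians therefore increase with $n$. For large $n$ they have a common kernel and are uniformly positive definite on its orthogonal complement. The gradient $\nabla\chi_n(0)$ is bounded by (15), and it is orthogonal to that kernel because $\chi_n\ge0$. Thus $\inf_x\chi_n(x)\ge\chi_n(0)-O(1)$, so $\sup_xh(x)\le Ch(0)$. This completes (A2). □
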